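\documentclass[prx,aps,twocolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\def\>{\rangle}
\def\<{\langle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{Recovery of Clifford variational landscapes with a bond dimension independent of system size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fontana, Rungger, Duncan and C\^{i}rstoiu showed that the cost function of a circuit of Clifford gates and $O(\log N)$ Pauli rotations on $N$ qubits can be computed classically in closed form. We remove the restriction on the number of rotations by allowing a root-mean-square error $\epsilon$. For a stabiliser input and a Pauli observable, every such cost function is within $\epsilon$ of a matrix product whose bond dimension depends on $\epsilon$ alone. A deterministic algorithm finds it in time $2^{O(\epsilon^{-2}\log(1/\epsilon))}$ times a fixed polynomial in the circuit size. No noise, scrambling, locality or bound on the depth is assumed. We also show that the bond dimension must grow faster than any power of $1/\epsilon$, and that independence of system size fails for non-Clifford fixed gates.
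\end{abstract}

\maketitle

\section{Introduction}
To judge whether a variational quantum algorithm (VQA) can outperform classical methods, one needs to know how much of its cost landscape a classical computer can reproduce. Many ans\"atze in use consist of fixed Clifford gates and $M$ independently parametrised Pauli rotations. For these \emph{Clifford variational circuits}, Fontana, Rungger, Duncan and C\^{i}rstoiu \cite[Theorem 1]{source} computed the cost function in closed form in polynomial time, provided that $M\in O(\log N)$. As they point out, this condition excludes even a constant-depth hardware-efficient ansatz. The algorithm of Nemkov, Kiktenko and Fedorov \cite{nemkov} takes time $O(N2^M)$ for a Pauli observable, which is still exponential in $M$.

Later guarantees reach larger $M$ under further assumptions, such as noise \cite{lowesa,martinez}, angles close to a Clifford point \cite{begusic,lerch}, or a small mean gradient together with data from a quantum computer \cite{du}. The closest result to ours is that of Angrisani \emph{et al.}\ \cite{angrisani}. For noiseless circuits whose layers are all locally scrambling, they attain root-mean-square error $\epsilon$ by propagating $N^{O(\log(1/\epsilon))}$ Pauli strings. Their hypothesis excludes, for instance, circuits whose rotations share one axis. Separately, landscapes have been reconstructed as matrix products, or tensor trains, in their parameters \cite{hao,shin}. Such methods are efficient when the bond dimension is small.

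Here we prove that it is small for every Clifford variational circuit with a stabiliser input and a Pauli observable.

Firstly, we compute an approximate closed form for any $M$, with a bond dimension that does not depend on $N$, on $M$ or on the gates. The degree of the polynomial running time is therefore independent of the accuracy. The main new ingredient is a bound by an absolute constant on a weighted entropy of the Pauli strings in the evolved observable.

Secondly, we treat arbitrary unknown input states, for circuits that begin with a suitable layer of single-qubit rotations. The landscape is then recovered from a number of measurements that depends only on $\epsilon$.

Finally, we examine how far the result could be strengthened. It cannot be obtained by sparse Fourier recovery, its dependence on $1/\epsilon$ cannot be made polynomial, and it does not extend to general fixed gates.

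\section{Approximate cost function recovery}
We work with circuits
\begin{equation}
U(\bt)=V_Me^{-iP_M\theta_M/2}V_{M-1}\cdots V_1e^{-iP_1\theta_1/2}V_0
\label{eq:circuit}
\end{equation}
on $N$ qubits. The $P_t$ are Hermitian Pauli operators of any weight, and the $V_t$ are Clifford circuits with $S$ gates in total. For an input state $\rho$ and an observable $O$ the cost function is
\begin{equation}
C(\bt)=\tr[OU(\bt)\rho\,U^\dagger(\bt)].
\end{equation}
Errors are measured in the norm $\|f\|^2=\E_{\bt}|f(\bt)|^2$, with $\bt$ uniform on $[0,2\pi]^M$. Some averaging is needed: particular angles give universal quantum computation, so an efficient approximation valid at every point would simulate BQP. The operator norm is written $\|O\|_\infty$.

\begin{definition}[Matrix product form]\normalfont
A \emph{matrix product form} of bond dimension $\chi$ is a function
\begin{equation}
B_1(\theta_1)B_2(\theta_2)\cdots B_M(\theta_M),
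\end{equation}
where each matrix $B_t$ has at most $\chi$ rows and columns, $B_1$ is a row, $B_M$ is a column, and the entries of $B_t$ are linear combinations of $1$, $\cos\theta_t$ and $\sin\theta_t$.
\end{definition}

\subsection{Closed forms from the circuit alone}
Our main result needs no access to a quantum computer.

\begin{theorem}[Clifford landscapes have bounded bond dimension]
\label{thm:main}
Let $U$ be any circuit of the form \eqref{eq:circuit}, let the input be a stabiliser state, and let $O$ be a real combination of $w_O$ Pauli strings. For $0<\epsilon\le1/2$, a deterministic classical algorithm returns a sum $\tilde C$ of at most $w_O$ matrix product forms with
\begin{equation}
\|C-\tilde C\|\le\epsilon\,\|O\|_\infty ,
\end{equation}
each of bond dimension
\begin{equation}
\chi\le 2^{O(\epsilon^{-2}\log(1/\epsilon))}.
\label{eq:chi}
\end{equation}
It runs in time $\chi\cdot\poly(N,M,S,w_O)$, where the polynomial does not depend on $\epsilon$.
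\end{theorem}

The proof is in Appendix \ref{app:main}. Once $\tilde C$ is known, evaluating it takes $O(w_O\chi M)$ operations. By Markov's inequality its error exceeds $\epsilon\|O\|_\infty/\sqrt\eta$ on at most a fraction $\eta$ of the landscape.

The algorithm has a single truncation threshold, and two other settings are useful when $\epsilon$ is very small. One gives the same error with $\chi=(N+1)^{O(\log(1/\epsilon))}$. The other gives $\tilde C=C$ with $\chi=2^{M+1}$, which is the conclusion of \cite[Theorem 1]{source} for stabiliser inputs. That theorem also allows superpositions of stabiliser states. These are covered too, with the error normalised by 1-norms.

\begin{corollary}[Superpositions of stabiliser states]
\label{cor:sup}
Let the input be $\sum_{i=1}^{w_\rho}\alpha_i|\psi_i\>$, with each $|\psi_i\>$ given by a Clifford circuit, and let $O$ have Pauli coefficients $r_1,\dots,r_{w_O}$. In time $\chi$ times a polynomial in the input size and $1/\epsilon$, one can compute a sum $\tilde C$ of $O(w_\rho^2w_O/\epsilon^2)$ matrix product forms obeying \eqref{eq:chi}, with
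\begin{equation}
\|C-\tilde C\|\le\sqrt2\,\epsilon\,\|\alpha\|_1^2\,\|r\|_1 .
\end{equation}
\end{corollary}

\subsection{Why a fixed number of Pauli strings suffices}
In the Heisenberg picture, a rotation splits each anticommuting Pauli string into two strings with coefficients $\cos\theta$ and $\pm\sin\theta$. The mean squared coefficients evolve as a random walk: at each rotation an anticommuting string is multiplied by the generator with probability $1/2$. We call this process, started from a single string, a \emph{Pauli walk}. Our algorithm is a form of Pauli propagation \cite{nemkov,rudolph} that retains, at each step, the strings of probability at least about $\delta$. There are $O(1/\delta)$ of them.

After a Clifford change of frame, only final strings of low weight contribute appreciably to $C$. The number of such strings grows with $N$, however. If the walk could spread evenly over them, no constant $\delta$ would do. The next theorem rules this out. A \emph{product subspace} is obtained by choosing one of $X,Y,Z$ for each qubit and taking all strings built from the identity and the chosen letters. We write $|x|$ for the weight of a string $x$.

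\begin{theorem}[Low-weight strings carry bounded entropy]
\label{thm:entropy}
Let $\mu$ be the final distribution of any Pauli walk, on any number of qubits and with any number of steps. For every product subspace $L$,
\begin{equation}
\sum_{x\in L}\frac{\mu(x)}{1+|x|}\,\log_2\frac1{\mu(x)}\;\le\;2 .
\end{equation}
\end{theorem}

The theorem is proved in Appendix \ref{app:walk}. We bound the growth of the entropy by the total change in the distribution. That change is charged to runs of the walk that miss $L$ but would hit it if one random bit were flipped. For such a run, the useful flips act by mutually commuting generators. Linearly dependent flips cancel in pairs, while $d$ independent flips spread the endpoint over an affine subspace whose typical weight is at least of order $d$. The factor $1/(1+|x|)$ then pays for all $d$ of them.

\subsection{Unknown input states and quantum queries}
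If the input state has no classical description, some quantum access is necessary. When the circuit starts with general single-qubit gates, the amount required is independent of the size of the problem.

\begin{theorem}[Recovery from a bounded number of measurements]
\label{thm:query}
Let $U$ be a circuit of the form \eqref{eq:circuit} that begins with four rotations on each qubit, about the axes $Z,X,Z,X$. Let $O$ be a Pauli string and $\rho$ an arbitrary unknown state. For $0<\epsilon\le1/2$, measure $O(\epsilon^{-10})$ copies of $\rho$ in random single-qubit Pauli bases. From the outcomes and the circuit, a classical algorithm computes a matrix product form $\tilde C$ of bond dimension $\chi=2^{O(\epsilon^{-10})}$, in time $\poly(\chi)\poly(N,M,S)$, such that $\|C-\tilde C\|^2$ has expectation at most $\epsilon^2$.
\end{theorem}

The proof, in Appendix \ref{app:query}, combines Theorem \ref{thm:entropy} with classical shadows \cite{shadows}. Shadows were used for the same purpose in \cite{hcp,angrisani}. What is new is the bound on the size of the recovered function.

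\section{Limits of cost function recovery}
The three statements in this section are proved in Appendix \ref{app:lower}.

\subsection{Recoverable landscapes need not be sparse}
The route to large $M$ proposed in \cite{source} is compressed sensing, which requires sparsity in the Fourier basis. It cannot give Theorem \ref{thm:main}, even for one qubit.

\begin{proposition}
\label{prop:sparse}
Apply $M$ rotations, alternately about $X$ and $Z$, to $|0\>$ and measure $Z$. Any function within $1/4$ of the cost function has at least $2^{M-4}$ nonzero Fourier coefficients.
\end{proposition}

\subsection{Can the bond dimension be polynomial in the accuracy?}
One might hope to replace \eqref{eq:chi} by $\poly(1/\epsilon)$, or at least by $\poly(N,M,1/\epsilon)$. Neither is possible.

\begin{theorem}[Superpolynomial dependence on the accuracy]
\label{thm:lower}
For each $k\ge1$ there is a circuit of the form \eqref{eq:circuit} with $N,M\in O(k^22^k)$, a stabiliser input and a Pauli observable, such that every matrix product form within $\epsilon=2^{-3k/2-1}$ of $C$ has bond dimension greater than
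\begin{equation}
2^{k^2-1}=2^{\Omega(\log^2(1/\epsilon))}.
\end{equation}
\end{theorem}

Pauli propagation in circuit order produces a matrix product form whenever its truncation rule does not depend on the angles. So on these circuits every such rule needs superpolynomially many strings to reach a certain inverse-polynomial error.

\subsection{General fixed gates}
The bound \eqref{eq:chi} relies on the Clifford structure, and does not follow from the randomness of the angles alone.

\begin{proposition}
\label{prop:general}
For all large $n$ there is a circuit on $2n+1$ qubits, made of one layer of independent $X$ rotations followed by $n$ fixed diagonal gates, with a stabiliser input and a Pauli observable, for which error $1/5$ requires bond dimension greater than $n/2$.
\end{proposition}

\section{Discussion}
Du, Hsieh and Tao \cite{du} ask how hard it is to simulate, in average error, circuits of Clifford gates and tunable rotations on simple inputs. Theorem \ref{thm:main} shows that the problem is fixed-parameter tractable in the accuracy. It also bears on the proposed link between absence of barren plateaus and classical simulability \cite{cerezo}. In the setting of the theorem, if the variance of $C$ is at least a constant times $\|O\|_\infty^2$, then all but an arbitrarily small fixed fraction of that variance is reproduced at constant bond dimension.

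The class treated in \cite{angrisani} allows non-Clifford gates, so neither class contains the other. Where the two overlap and the accuracy is fixed, the number of strings propagated per Pauli term falls from a polynomial in $N$ to a constant.

Several of our tools are known. The expansion in orthogonal trigonometric monomials appears in \cite{nemkov,lowesa}. The change of frame in Lemma \ref{lem:normal} is the Clifford disentangling procedure of \cite{fux,liuclark}. A Pauli walk is a permutation branching program, and removing unlikely states as in Lemma \ref{lem:trunc} is a device from the study of such programs \cite{hpv,bhpp}. Lemma \ref{lem:variation} is modelled on the weight lemma of Braverman, Rao, Raz and Yehudayoff \cite{brry}. Their bound is proportional to the number of states, which is exponential here. Ours is a constant, and its proof rests on the commutation relations of Pauli strings.

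The results have clear limits. A wide gap separates \eqref{eq:chi} from Theorem \ref{thm:lower}, and at inverse-polynomial error our running time is quasi-polynomial. Theorem \ref{thm:lower} concerns matrix products in circuit order, and does not exclude other polynomial-time algorithms. A mean-square guarantee does not locate minima that occupy a tiny part of the landscape. Lastly, the parameters must be independent, so standard QAOA is not covered.

\section{Conclusion}
We have extended the classical computation of Clifford variational cost functions from logarithmically many parameters to any number, with a guarantee in mean square. The bond dimension is controlled by the accuracy alone, because a Pauli walk can place only a bounded amount of entropy on strings of low weight. Finding its true rate of growth as $\epsilon\to0$ is the main problem left open.

\onecolumngrid
\appendix
\begin{center}{\bf APPENDIX}\end{center}

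\section{Notation and conventions}
Logarithms are to base 2, and $h(p)=p\log(1/p)$ with $h(0)=0$. Arithmetic on the given real or complex coefficients has unit cost.

A \emph{monomial} is a product containing, for each $t$, one of the factors $1,\cos\theta_t,\sin\theta_t$. Distinct monomials are orthogonal, and a monomial with $m$ nonconstant factors has squared norm $2^{-m}$.

Pauli strings $\sigma_x$ on $n$ qubits are labelled by $x\in\mathbb F_2^{2n}$, so that $\sigma_x\sigma_y\propto\sigma_{x+y}$. The bilinear form $[x,y]\in\mathbb F_2$ equals $1$ exactly when $\sigma_x$ and $\sigma_y$ anticommute. The map
\begin{equation}
\tau_g(x)=x+[x,g]\,g
\end{equation}
is a linear involution preserving this form. If $F$ is any invertible linear map preserving the form, then $F\tau_gF^{-1}=\tau_{Fg}$. For $G=\pm\sigma_g$,
\begin{equation}
e^{i\theta G/2}\sigma_xe^{-i\theta G/2}=
\begin{cases}\sigma_x,&[x,g]=0,\\ \cos\theta\,\sigma_x\pm\sin\theta\,\sigma_{x+g},&[x,g]=1.\end{cases}
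\label{eq:split}
\end{equation}

The Pauli walk with starting string $x_0$ and generators $g_1,\dots,g_M$ is defined by $x_s=\tau_{g_s}^{b_s}x_{s-1}$, where $b\in\{0,1\}^M$ is uniformly random. The distribution $\mu_s$ of $x_s$ satisfies
\begin{equation}
\mu_s(x)=\tfrac12\big(\mu_{s-1}(x)+\mu_{s-1}(\tau_{g_s}x)\big).
\label{eq:mu}
\end{equation}
A \emph{path} is a sequence $(x_0,\dots,x_M)$ of positive probability. Applying \eqref{eq:split} repeatedly expresses the evolved operator $\sigma_{x_0}$ as a sum, over paths, of a signed monomial times $\sigma_{x_M}$. Different paths from $x_0$ have different monomials, and the squared norm of the monomial is the probability of the path.

\section{Entropy of Pauli walks}
\label{app:walk}
Fix a Pauli walk and a product subspace $L$. The elements of $L$ commute, and we may identify $L$ with $\mathbb F_2^n$ so that $|x|$ is the Hamming weight. Define
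\begin{equation}
\omega(x)=\frac{\mathbf 1[x\in L]}{1+|x|},\qquad
F_s(b)=\tau_{g_M}^{b_M}\cdots\tau_{g_{s+1}}^{b_{s+1}},\qquad
\omega_s(x)=\E_b\,\omega(F_s(b)x).
\end{equation}
Write $e(b)=F_0(b)x_0$ for the endpoint, and put $\gamma_s(b)=F_s(b)g_s$. Both $F_s$ and $\gamma_s$ depend only on the bits after $s$.

For $A\subseteq\{1,\dots,M\}$, let $b^A$ be $b$ with the bits in $A$ flipped, and abbreviate $b^{\{s\}}$ to $b^s$. Flipping bit $r$ multiplies each $F_s$ with $s<r$ on the left by $F_r\tau_{g_r}F_r^{-1}=\tau_{\gamma_r}$. Flipping the bits of $A$ in increasing order therefore gives
\begin{equation}
F_s(b^A)=\Big(\prod_{r\in A,\ r>s}\tau_{\gamma_r(b)}\Big)F_s(b),
\label{eq:flip}
\end{equation}
with larger $r$ to the left.

Call $b$ a \emph{near miss} if $e(b)\notin L$ and the set $T(b)=\{s:e(b^s)\in L\}$ is not empty. We need two lemmas.

\begin{lemma}
\label{lem:near}
Let $b$ be a near miss and $A\subseteq T(b)$. Then
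\begin{equation}
e(b^A)=e(b)+\sum_{s\in A}\gamma_s(b),
\label{eq:sum}
\end{equation}
and this string lies in $L$ if and only if $|A|$ is odd. If $|A|$ is even, then $b^A$ is a near miss, $T(b^A)=T(b)$, and $\gamma_s(b^A)=\gamma_s(b)$ for every $s\in T(b)$.
\end{lemma}
\begin{proof}
Put $e=e(b)$. Since $e\notin L$,
\begin{equation}
D(e):=\{\gamma:\tau_\gamma e\in L\}=\{\gamma\in e+L:[e,\gamma]=1\}.
\end{equation}
By \eqref{eq:flip}, $T(b)=\{s:\gamma_s(b)\in D(e)\}$. Two elements of $D(e)$ have the form $e+y$ and $e+y'$, with $y,y'\in L$ and $[e,y]=[e,y']=1$. Hence
\begin{equation}
[e+y,e+y']=[e,y']+[y,e]+[y,y']=1+1+0=0 .
\end{equation}
So for $\gamma\in D(e)$ the map $\tau_\gamma$ fixes $D(e)$ pointwise, and it adds $\gamma$ to any string that is $e$ plus a sum of elements of $D(e)$. With \eqref{eq:flip} this proves \eqref{eq:sum}. The right side of \eqref{eq:sum} lies in the coset $(|A|+1)e+L$, which is $L$ exactly when $|A|$ is odd.

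Let $|A|$ be even and put $w=\sum_{s\in A}\gamma_s(b)$. Then $w\in L$ and $[e,w]=0$, so $w$ commutes with all of $e+L$. It follows that $D(e+w)=D(e)$. By \eqref{eq:flip}, $\gamma_s(b^A)$ is the image of $\gamma_s(b)$ under a bijection that fixes $D(e)$ pointwise. Thus one of them lies in $D(e)$ if and only if the other does, and in that case they are equal.
\end{proof}

For a near miss $b$, call $s\in T(b)$ \emph{fresh} if $\gamma_s(b)$ is outside the span of $\{\gamma_r(b):r\in T(b),\ r<s\}$. For every $s$, the vectors at the fresh indices below $s$ form a basis of that span.

\begin{lemma}
\label{lem:variation}
We have $\displaystyle\sum_{s=1}^M\sum_x\omega_s(x)\,|\mu_s(x)-\mu_{s-1}(x)|\le2$.
\end{lemma}
\begin{proof}
\emph{Only fresh indices contribute.} Fix $s$ and condition on the bits after $s$, so that $F_s$ is fixed. The product $\omega(F_sx)|\mu_s(x)-\mu_{s-1}(x)|$ vanishes unless $F_sx\in L$ and $[x,g_s]=1$. For such an $x$, let $\cB_x$ be the event that $x_s=x+g_s$.

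On $\cB_x$ the endpoint $F_s(x+g_s)$ anticommutes with $F_sx\in L$, so it is not in $L$, whereas $e(b^s)=F_sx$. Every $b\in\cB_x$ is therefore a near miss with $s\in T(b)$. Separating the cases $b_s=0$ and $b_s=1$ gives
\begin{equation}
\E\big[(-1)^{b_s}\mathbf 1_{\cB_x}\big]=\tfrac12\big(\mu_{s-1}(x+g_s)-\mu_{s-1}(x)\big)=\mu_s(x)-\mu_{s-1}(x).
\label{eq:signed}
\end{equation}

Suppose that $b\in\cB_x$ and $s$ is not fresh for $b$. There is a unique set $A$, consisting of $s$ and some fresh indices below $s$, with $\sum_{r\in A}\gamma_r(b)=0$. By Lemma \ref{lem:near}, $e(b^A)=e(b)\notin L$, and so $|A|$ is even. The bits after $s$ are unchanged and $F_s$ is invertible, hence $b^A\in\cB_x$. By the same lemma $b^A$ has the same set $T$ and the same vectors $\gamma_r$ for $r\in T$. So $s$ is not fresh for $b^A$ either, and $b^A$ determines the same set $A$.

The map $b\mapsto b^A$ is thus an involution on the part of $\cB_x$ where $s$ is not fresh, and it flips $b_s$. That part cancels in \eqref{eq:signed}, leaving
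\begin{equation}
|\mu_s(x)-\mu_{s-1}(x)|\le\Pr[\cB_x\text{ and $s$ is fresh}].
\end{equation}
Multiply by $\omega(F_sx)$, which equals $\omega(e(b^s))$ on $\cB_x$. Sum over $x$, noting that the events $\cB_x$ are disjoint. Averaging over the later bits and summing over $s$, we bound the quantity in the lemma by
\begin{equation}
\E_b\Big[\mathbf 1[b\text{ is a near miss}]\sum_{s\text{ fresh for }b}\omega(e(b^s))\Big].
\label{eq:charge}
\end{equation}

\emph{The fresh indices contribute at most 2.} By Lemma \ref{lem:near}, the near misses are partitioned into classes $\{b^A:A\subseteq T(b),\ |A|\text{ even}\}$. On each class the set $T$, the vectors $\gamma_s$ for $s\in T$, and hence the fresh indices are constant. Fix a class and a member $b$. Let $d\ge1$ be the number of fresh indices, which is the dimension of the span of $\{\gamma_s:s\in T\}$.

Fix a fresh index $s$. As $A$ runs over the even subsets of $T$, the symmetric difference $A\triangle\{s\}$ runs over the odd ones. By \eqref{eq:sum}, the string $e((b^A)^s)$ is then uniformly distributed on the affine subspace
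\begin{equation}
\Big\{e(b)+\sum_{r\in A'}\gamma_r:\ A'\subseteq T,\ |A'|\text{ odd}\Big\}\subseteq L .
\end{equation}
By Lemma \ref{lem:near} no odd sum equals an even sum, so this subspace has dimension $d-1$. An affine subspace of $\mathbb F_2^n$ of that dimension projects bijectively onto some $d-1$ coordinates. The average of $\omega$ over it is consequently at most
\begin{equation}
2^{-(d-1)}\sum_{j=0}^{d-1}\binom{d-1}{j}\frac1{1+j}=\frac{2^d-1}{d\,2^{d-1}}\le\frac2d .
\end{equation}
There are $d$ fresh indices, so the inner sum in \eqref{eq:charge} has average at most $2$ on every class.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:entropy}]
Let $\Phi_s=\sum_x\omega_s(x)h(\mu_s(x))$. Then $\Phi_0=0$, and the claim is that $\Phi_M\le2$. We have $\omega_{s-1}(x)=\frac12(\omega_s(x)+\omega_s(\tau_{g_s}x))$, and $\tau_{g_s}$ is an involution. Writing $p_x=\mu_{s-1}(x)$ and $q_x=\mu_{s-1}(\tau_{g_s}x)$, we obtain
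\begin{equation}
\Phi_s-\Phi_{s-1}=\sum_x\omega_s(x)\Big[h\Big(\frac{p_x+q_x}2\Big)-\frac{h(p_x)+h(q_x)}2\Big].
\end{equation}
The binary entropy $H$ satisfies $H(u)\ge2\min(u,1-u)$ by concavity. For $p+q>0$ this gives
\begin{equation}
h\Big(\frac{p+q}2\Big)-\frac{h(p)+h(q)}2=\frac{p+q}2\Big[1-H\Big(\frac p{p+q}\Big)\Big]\le\frac{|p-q|}2 .
\end{equation}
By \eqref{eq:mu}, $|p_x-q_x|/2=|\mu_s(x)-\mu_{s-1}(x)|$. Now sum over $s$ and apply Lemma \ref{lem:variation}.
\end{proof}

We use the theorem in the following form.

\begin{corollary}
\label{cor:light}
For every product subspace $L$, integer $k\ge1$ and $0<\delta\le1/4$,
\begin{equation}
\sum_{x\in L,\ |x|<k}\min\{\delta,\mu_M(x)\}\le\delta+\frac{2k}{\log(1/\delta)} .
\end{equation}
\end{corollary}
\begin{proof}
At most one string has probability above $1/2$, and it contributes at most $\delta$. For $p\le1/2$ we have $\min\{\delta,p\}\log(1/\delta)\le h(p)$. This is immediate if $p\le\delta$. If $\delta<p\le1/2$, it follows from the concavity of $h$ and from $h(\delta)\le h(1/4)=h(1/2)$. Since $1+|x|\le k$, Theorem \ref{thm:entropy} bounds the sum of $h(\mu_M(x))$ over the strings in question by $2k$.
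\end{proof}

\section{Reconstruction algorithm}
\label{app:algo}
The algorithm first changes frame and then selects the strings to be retained. The first step follows \cite{fux,liuclark}, and we include a proof for completeness.

\begin{lemma}
\label{lem:normal}
In the setting of Theorem \ref{thm:main} one can find in polynomial time an integer $n\le N$, indices $t_1<\dots<t_n$, Hermitian Pauli operators $G_1,\dots,G_M$ on $n$ qubits, and an observable $O'=\sum_lc_l\sigma_{z_l}$ with at most $w_O$ distinct strings $z_l$, such that:
\begin{enumerate}
\item $C(\bt)=\<0^n|U'^\dagger O'U'|0^n\>$, where $U'=e^{-i\theta_MG_M/2}\cdots e^{-i\theta_1G_1/2}$;
\item $G_{t_j}=X_j$, and $G_t$ acts trivially on qubit $j$ whenever $t<t_j$;
\item $\sum_lc_l^2\le\|O\|_\infty^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
We maintain the state before the $t$-th rotation in the form $K(|\phi\>\otimes|0^{N-m}\>)$. Here $K$ is a Clifford unitary independent of $\bt$, and $|\phi\>$ is obtained from $|0^m\>$ by the rotations generated by $G_1,\dots,G_{t-1}$. Initially $m=0$, as the input is a stabiliser state.

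Write $K^\dagger P_tK=Q\otimes R$, with $Q$ a signed Pauli string on the first $m$ qubits and $R$ a Pauli string on the others. If $R$ contains only the letters $I$ and $Z$, it fixes $|0^{N-m}\>$, and we take $G_t=Q$.

Otherwise there is a circuit $J_1$ of CNOT, CZ and phase gates on the last $N-m$ qubits with $J_1X_{m+1}J_1^\dagger=R$. Indeed, CNOT gates reduce the $X$-part of $R$ to qubit $m+1$, CZ gates remove the letters $Z$ on the other qubits, and phase gates turn the remaining $\pm X$ or $\pm Y$ into $X$. Let $J_2$ apply $Q$ controlled on qubit $m+1$, and put $J=J_1J_2$. Then $JX_{m+1}J^\dagger=Q\otimes R$, and $J$ fixes $|\phi\>|0^{N-m}\>$ for every $|\phi\>$. Hence
\begin{equation}
e^{-i\theta_tP_t/2}K|\phi\>|0^{N-m}\>=KJ\,e^{-i\theta_tX_{m+1}/2}|\phi\>|0^{N-m}\>.
\end{equation}
We set $G_t=X_{m+1}$ and $t_{m+1}=t$, replace $K$ by $KJ$, and increase $m$ by one. In both cases we then replace $K$ by $V_tK$.

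Let $n$ be the final value of $m$, and let $O'=(I\otimes\<0^{N-n}|)K^\dagger OK(I\otimes|0^{N-n}\>)$. Each Pauli string of $O$ becomes a signed Pauli string or zero. After collecting equal strings, $\sum_lc_l^2=2^{-n}\tr O'^2\le\|O'\|_\infty^2\le\|O\|_\infty^2$.
\end{proof}

\begin{lemma}
\label{lem:trunc}
Given a Pauli walk and a power of two $\delta<1$, a deterministic algorithm running in time $\delta^{-1}\poly(n,M,\log(1/\delta))$ finds sets $\cK_0,\dots,\cK_M$, each of size at most $2/\delta$, such that $\cK_s$ contains every $x$ with $\mu_s(x)\ge\delta$. For every string $x$ they satisfy
\begin{equation}
\Pr[x_M=x\text{ and }x_s\notin\cK_s\text{ for some }s]\le\min\{\delta,\mu_M(x)\}.
\label{eq:trunc}
\end{equation}
\end{lemma}
\begin{proof}
Run the recursion \eqref{eq:mu}, rounding all values down to multiples of $\delta/(2M)$ after each step. The resulting functions $\tilde\mu_s$ have sum at most $1$, and so at most $2M/\delta$ nonzero values. Averaging does not increase the largest error, hence $0\le\mu_s-\tilde\mu_s\le s\delta/(2M)\le\delta/2$. The sets $\cK_s=\{x:\tilde\mu_s(x)\ge\delta/2\}$ therefore have the stated size and contents.

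Let $\beta_s(x)$ be the probability that $x_s=x$ and $x_r\notin\cK_r$ for some $r\le s$. Clearly $\beta_s\le\mu_s$ and $\beta_0=0$. If $x\notin\cK_s$, then $\beta_s(x)=\mu_s(x)<\delta$. If $x\in\cK_s$, then $\beta_s(x)$ is the average of $\beta_{s-1}(x)$ and $\beta_{s-1}(\tau_{g_s}x)$. By induction $\beta_s\le\delta$ everywhere.
\end{proof}

\section{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:sup}}
\label{app:main}
\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Expansion.} Apply Lemma \ref{lem:normal}, and call the rotations $t_1,\dots,t_n$ \emph{opening}. An opening rotation commutes with all earlier rotations, so the opening rotations may be applied first. They prepare a product state in which the letters $I,X,Y,Z$ on qubit $j$ have expectations
\begin{equation}
1,\quad0,\quad-\sin\theta_{t_j},\quad\cos\theta_{t_j}.
\label{eq:letters}
\end{equation}
For each $l$, consider the Pauli walk from $z_l$ whose step $s$ corresponds to rotation $t=M+1-s$. Its generator $g_s$ is $0$ if that rotation is opening, and is the label of $G_t$ otherwise.

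By \eqref{eq:split} and \eqref{eq:letters}, $C=\sum_lc_l\sum_\pi f_\pi$, where $\pi$ runs over the paths from $z_l$. The term $f_\pi$ is zero if the endpoint $x_M$ contains a letter $X$, and is a signed monomial otherwise. In both cases
\begin{equation}
\|f_\pi\|^2=\Pr(\pi)\,\nu(x_M),\qquad\nu(x)=2^{-|x|}\,\mathbf 1[x\text{ contains no }X].
\end{equation}
A nonzero term determines both $\pi$ and $l$. Its factors at the opening rotations give $x_M$. Its sine factors at the other rotations give the steps at which the path moves, so the path can be traced back to $x_0=z_l$. All the terms are therefore mutually orthogonal.

\emph{The closed form.} Apply Lemma \ref{lem:trunc} to each walk, and let $\tilde C$ be the sum restricted to paths with $x_s\in\cK_s$ for all $s$. For fixed $l$ this is a matrix product form. The matrix $B_t$ has rows indexed by $\cK_s$ and columns by $\cK_{s-1}$, where $s=M+1-t$. For a rotation that is not opening, its entries are the coefficients in \eqref{eq:split}. For $t=t_j$, its only nonzero entries are at positions $(x,x)$, and they are given by \eqref{eq:letters} for the $j$-th letter of $x$. This is the correct factor, since the remaining steps do not change that letter. Finally, absorb the all-ones row into $B_1$, and $c_l$ times the basis column at $z_l$ into $B_M$. The bond dimension is at most $\chi=2/\delta$, and each inner matrix has at most two nonzero entries per column.

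\emph{The error.} Let $\mu^{(l)}$ be the final distribution of the walk from $z_l$. Orthogonality and \eqref{eq:trunc} give
\begin{equation}
\|C-\tilde C\|^2\le\sum_lc_l^2\sum_x\nu(x)\min\{\delta,\mu^{(l)}(x)\}.
\label{eq:err}
\end{equation}
Put $k=\lceil\log(3/\epsilon^2)\rceil$. Strings with $|x|\ge k$ contribute at most $2^{-k}$ to the inner sum. Moreover $\nu(x)$ is the probability that $x\in L$, when $L$ is the product subspace obtained by choosing $Y$ or $Z$ uniformly and independently on each qubit. Averaging Corollary \ref{cor:light} over this choice yields
\begin{equation}
\|C-\tilde C\|^2\le\|O\|_\infty^2\Big(2^{-k}+\delta+\frac{2k}{\log(1/\delta)}\Big).
\end{equation}
Choose $\log(1/\delta)=\lceil6k/\epsilon^2\rceil$. Each of the three terms is then at most $\epsilon^2/3$, and $\log\chi=1+\lceil6k/\epsilon^2\rceil$, which proves \eqref{eq:chi}.

\emph{Other thresholds and running time.} We have $\sum_{|x|<k}\nu(x)=\sum_{j<k}\binom nj\le(N+1)^k$. So by \eqref{eq:err}, any $\delta\le\epsilon^2/(2(N+1)^k)$ also achieves the required error. If $\delta=2^{-M}$, every string of positive probability is retained and $\tilde C=C$. Using the largest of these three thresholds ensures $\log(1/\delta)\le M$, and Lemmas \ref{lem:normal} and \ref{lem:trunc} then give the running time.
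\end{proof}

In this construction $C-\tilde C$ contains only monomials that occur in $C$. We use that fact next.

\begin{proof}[Proof of Corollary \ref{cor:sup}]
By the triangle inequality it suffices to approximate $f=\<\psi_i|U^\dagger\sigma U|\psi_j\>$ within $\sqrt2\,\epsilon$, for each pair $i,j$ and each Pauli string $\sigma$ of $O$. Write $|\psi_i\>=K|0^N\>$ with $K$ Clifford. The stabiliser state $K^\dagger|\psi_j\>$ is supported on an affine subspace of some dimension $\kappa$, with amplitudes of equal modulus. The subspace and any one amplitude, including its phase, can be computed in polynomial time \cite{bravyi}. Thus
\begin{equation}
f=2^{-\kappa/2}\sum_a\zeta_af_a,\qquad f_a=\<\psi_i|U^\dagger\sigma UR_a|\psi_i\>,\qquad R_a=KX^aK^\dagger,
\end{equation}
where $a$ runs over $2^\kappa$ bit strings and $|\zeta_a|=1$.

Expand $U^\dagger\sigma U$ over paths, after commuting the Clifford gates onto $\sigma$. For each string $x$, the number $\<\psi_i|\sigma_xR_a|\psi_i\>$ is nonzero for at most one $a$, and then has modulus one. So the $f_a$ involve disjoint sets of monomials, and $\sum_a\|f_a\|^2\le1$. In particular $\|f\|^2\le2^{-\kappa}$, and we replace $f$ by zero if $2^{-\kappa}\le\epsilon^2$.

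Otherwise there are fewer than $\epsilon^{-2}$ values of $a$. The real and imaginary parts of $f_a$ are the cost functions of the circuit $I\otimes U$ and the observable $X\otimes\sigma$ on the stabiliser states $(|0\>|\psi_i\>+\xi|1\>R_a|\psi_i\>)/\sqrt2$, with $\xi=1$ and $\xi=-i$ respectively. Theorem \ref{thm:main} gives $\tilde f_a$ with $\|f_a-\tilde f_a\|^2\le2\epsilon^2$. This difference contains only monomials of $f_a$, so the differences for distinct $a$ are orthogonal. The squared error in $f$ is at most $2^{-\kappa}\cdot2^\kappa\cdot2\epsilon^2=2\epsilon^2$.
\end{proof}

\section{Proof of Theorem \ref{thm:query}}
\label{app:query}
\begin{proof}
Commute all Clifford gates to the end and absorb them into $O$. This leaves the first $4N$ rotations unchanged. Consider the Pauli walk from the resulting observable through all rotations in reverse order, and put $M'=M-4N$. With $r_y=\tr(\rho\sigma_y)$, the cost function is a sum over paths of $r_{x_M}$ times a signed monomial. These monomials are distinct, and their squared norms are the path probabilities.

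The last $4N$ steps preserve the support of the string and act independently on the qubits. They send $X$ to $(X,Y,Z)$ with probabilities $(\frac38,\frac38,\frac14)$, and send $Y$ or $Z$ there with probabilities $(\frac5{16},\frac5{16},\frac38)$. For a set $J$ of qubits, the sum of $r_y^2$ over strings supported in $J$ is $2^{|J|}\tr\rho_J^2\le2^{|J|}$. As in \cite{hcp}, it follows that
\begin{equation}
\E\big[r_{x_M}^2\,\big|\,x_{M'}=x\big]\le(3/8)^{|x|}\,2^{|x|}=(3/4)^{|x|}.
\label{eq:purity}
\end{equation}

Measure $m$ copies of $\rho$ in independent uniformly random product bases. To estimate $r_y$, score $3^{|y|}$ times the product of the outcomes on the support of $y$ if the bases there match $y$, and score zero otherwise. The average score $\hat r_y$ has mean $r_y$ and variance at most $3^{|y|}/m$.

Apply Lemma \ref{lem:trunc} to the first $M'$ steps. Define $\tilde C$ by retaining the paths with $x_s\in\cK_s$ for all $s\le M'$ and $|x_{M'}|<k$, and replacing $r_y$ by $\hat r_y$. At most $3^k$ strings share a given support of size less than $k$. So $\tilde C$ is a matrix product form of bond dimension at most $2\cdot3^k/\delta$.

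By orthogonality the squared error is a sum over paths. Paths with $|x_{M'}|\ge k$ contribute at most $(3/4)^k$, by \eqref{eq:purity}. The other discarded paths contribute at most $\sum_{|x|<k}\min\{\delta,\mu_{M'}(x)\}$, by \eqref{eq:trunc}. A string $x$ lies in a fraction $3^{-|x|}$ of all product subspaces, so Corollary \ref{cor:light} bounds this sum by $3^k(\delta+2k/\log(1/\delta))$. The retained paths contribute at most $3^k/m$ in expectation. Using $\delta\le1/\log(1/\delta)$,
\begin{equation}
\E\|C-\tilde C\|^2\le\Big(\frac34\Big)^k+\frac{3^{k+1}k}{\log(1/\delta)}+\frac{3^k}m .
\end{equation}
Take the least $k$ with $(3/4)^k\le\epsilon^2/3$. Since $\log3/\log(4/3)<4$, we have $k3^k=O(\epsilon^{-8})$. The choices $\log(1/\delta)=\lceil3^{k+2}k/\epsilon^2\rceil$ and $m=\lceil3^{k+1}/\epsilon^2\rceil$ are both $O(\epsilon^{-10})$, and make the right side at most $\epsilon^2$.
\end{proof}

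\section{Lower bounds}
\label{app:lower}

\subsection{Proof of Proposition \ref{prop:sparse}}
By the path expansion, $\|C\|^2$ is the probability that the walk from $Z$ ends at $Z$. The distribution on $(X,Y,Z)$ passes from $(0,0,1)$ to $(0,\frac12,\frac12)$ and then to $(\frac14,\frac14,\frac12)$. Further averaging cannot lower its smallest entry, so $\|C\|^2\ge1/4$.

On the Bloch vector, a rotation about $X$ has eigenvalues $1,e^{\pm i\theta}$, with eigenvectors $\hat x$ and $(\hat y\mp i\hat z)/\sqrt2$. For $Z$ the eigenvectors are $\hat z$ and $(\hat x\mp i\hat y)/\sqrt2$. Every overlap between the two bases has modulus at most $1/\sqrt2$. Each Fourier coefficient of $C$ is a product of $M-1$ such overlaps and two boundary factors of modulus at most one. Its squared modulus is therefore at most $2^{1-M}$. By Parseval's identity, a function with $s$ nonzero coefficients has squared error at least $1/4-s2^{1-M}$. For this to be at most $1/16$ we need $s\ge3\cdot2^{M-5}\ge2^{M-4}$. \qed

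\subsection{Proof of Theorem \ref{thm:lower}}
Split the parameters into those before and those after some point of the circuit, and regard a function as a kernel in these two groups. A matrix product form of bond dimension $\chi$ then has rank at most $\chi$. By the Schmidt--Eckart--Young theorem, its squared distance from a given function is at least the sum of that function's squared singular values beyond the first $\chi$.

Let $q=2^k$. On $(k+1)q$ qubits take the pairwise anticommuting strings $X_1\cdots X_{j-1}Z_j$. Name them $\Gamma_{\ell,a}$, for $0\le\ell\le k$ and $a\in\{0,1\}^k$, so that $\Gamma_{k,0}=Z_1$. In the all-zero state $\Gamma_{k,0}$ has expectation one and the others have expectation zero. Add $kq$ further qubits labelled $(\ell,a)$, with $1\le\ell\le k$. The input is the all-zero state and the observable is $\Gamma_{0,0}$. We use two kinds of blocks.
\begin{itemize}
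\item $\mathrm{Mix}_\ell$ goes through the $k$ bit positions in turn. For every unordered pair $a,a'$ differing only at that position, it has a rotation generated by $i\Gamma_{\ell,a}\Gamma_{\ell,a'}$.
\item $\mathrm{Move}_\ell$ has, for every $a$, a rotation generated by $i\Gamma_{\ell-1,a}\Gamma_{\ell,a}Z_{(\ell,a)}$.
\end{itemize}
Listed backwards in time, the circuit is $\mathrm{Mix}_0,\mathrm{Move}_1,\mathrm{Mix}_1,\dots,\mathrm{Move}_k,\mathrm{Mix}_k$, followed by an $X$ rotation with angle $\varphi_{\ell,a}$ on each added qubit. Thus $N,M\in O(k^22^k)$.

Within the blocks, the walk is always at one string $\Gamma$ times letters $Z$ on the added qubits. It anticommutes with a generator exactly when that $\Gamma$ is one of the generator's two factors $\Gamma$. So $\mathrm{Mix}_\ell$ makes the index $a$ of a walk at level $\ell$ uniform, independently of the past. The block $\mathrm{Move}_\ell$ takes $\Gamma_{\ell-1,a}$ to $\Gamma_{\ell,a}Z_{(\ell,a)}$ with probability $1/2$, and a walk that stays behind never reaches level $k$.

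The only strings that contribute to $C$ are therefore $\Gamma_{k,0}Z_{(1,a_1)}\cdots Z_{(k,a_k)}$, and each has probability $2^{-k}q^{-k-1}$. Writing $\bt'$ for the angles in the blocks,
\begin{equation}
C=\sum_{a_1,\dots,a_k}u_{a_1,\dots,a_k}(\bt')\prod_{\ell=1}^k\cos\varphi_{\ell,a_\ell}.
\end{equation}
The functions $u$ are sums over disjoint sets of paths, so they are orthogonal, with squared norm $2^{-k}q^{-k-1}$. The products of cosines are orthogonal, with squared norm $2^{-k}$. Across the cut between the angles $\varphi$ and $\bt'$, the function $C$ thus has $q^k=2^{k^2}$ equal nonzero singular values, whose squares sum to $4^{-k}/q=8^{-k}$. Any form with $\chi\le2^{k^2-1}$ has squared error at least $8^{-k}/2$, which exceeds $\epsilon^2=8^{-k}/4$. \qed

\subsection{Proof of Proposition \ref{prop:general}}
Start with qubit $0$ in $|+\>$ and qubits $1,\dots,2n$ in $|0\>$. Apply $X$ rotations with angles $\theta_1,\dots,\theta_n$ to qubits $1,\dots,n$, and then with angles $\varphi_1,\dots,\varphi_n$ to qubits $n+1,\dots,2n$. Apply the fixed gates $e^{-i\lambda Z_0Z_jZ_{n+j}/2}$ for $1\le j\le n$, with $\lambda=n^{-1/2}$, and measure $Y_0$. Conditional on the values $z_j=\pm1$ of the operators $Z_j$, the outcome has mean $\sin(\lambda\sum_jz_jz_{n+j})$. These values are independent, so
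\begin{equation}
C=\operatorname{Im}\prod_{j=1}^n\big(\cos\lambda+i\sin\lambda\cos\theta_j\cos\varphi_j\big).
\end{equation}
Project the dependence on the first group of angles orthogonally onto the span of the functions $\cos\theta_j$. This increases neither ranks nor distances, and it sends $C$ to $\sin\lambda\,\cos^{n-1}\!\lambda\,\sum_j\cos\theta_j\cos\varphi_j$. The latter has $n$ equal nonzero singular values, whose squares sum to $\frac n4\sin^2\!\lambda\,\cos^{2n-2}\!\lambda$. This sum tends to $1/(4e)$. A form with $\chi\le n/2$ therefore has squared error at least $1/(8e)-o(1)$, which exceeds $1/25$ for large $n$. \qed

\end{document}
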